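# The Depth Complexity of Operator Learning for Semilinear Heat Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators for nonlinear parabolic PDEs are often built by unrolling a fixed-point iteration, so their depth grows with the required accuracy. This depth is known to be statistically harmless. We ask whether it is necessary, and show that for a single scalar heat equation the question is equivalent to a basic open problem of circuit complexity. The main step is an unconditional embedding theorem. On small smooth initial data that depend affinely on the input bits, the solution operator of $\partial_tu=\Delta u-|u|u$ evaluates every constant-depth threshold circuit with inverse polynomial margin. The same holds for every non-polynomial power $|u|^{p-1}u$. We deduce that these operators have networks of bounded depth and polynomial size if and only if the depth hierarchy of $\mathsf{TC}^0$ collapses. Depth $O(\log\log(1/\varepsilon))$ suffices unconditionally for accuracy $\varepsilon$. For the ReLU nonlinearity, the solution operator evaluates every Boolean formula of logarithmic depth with inverse quasi-polynomial margin. At quasi-polynomial size, its depth can be reduced below every power of the logarithm if and only if this is possible for all of $\mathsf{NC}^1$.

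## 1 Introduction

Operator learning replaces repeated calls to a PDE solver by one trained map from input functions to solutions. For nonlinear parabolic equations, the main guarantees concern architectures that imitate a solver. Each block performs a Picard step, and accuracy $\varepsilon$ costs about $\log(1/\varepsilon)$ blocks [11, 19, 21]. Taniguchi and Sonoda [21] proved that these blocks carry no growing statistical cost: the truncation error falls geometrically while the estimation error stays bounded.

That result compares a Picard model with shorter Picard models. It leaves open whether the depth is a property of the equation or an artifact of the solver. Could a network with a fixed number of layers and polynomially many neurons reach every accuracy? For a cubic nonlinearity it can. One might expect the same in general, since a scalar heat equation with small data on a short time interval is smoothing, order preserving and nearly linear.

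This paper shows that such an equation can nevertheless perform arbitrarily deep computations. Its layers are the length scales of the initial datum. An oscillating pattern at one scale is erased by diffusion, but the nonlinearity first converts it into a small deposit of mass. These deposits form the pattern at the next scale. The equation stays fixed, and the whole circuit is written into the initial datum.

The paper makes four contributions. First, we embed all threshold circuits in the heat equation with any non-polynomial power nonlinearity, and all Boolean formulas in the heat equation with the ReLU nonlinearity. Second, we show that depth $O(\log\log(1/\varepsilon))$ suffices at polynomial size for every $C^{1,\alpha}$ nonlinearity. Third, we prove that bounded depth suffices for a non-polynomial power exactly when the $\mathsf{TC}^0$ hierarchy collapses. This holds both in the uniform norm and for the population risk. Fourth, we characterize in the same way the optimality of doubly logarithmic depth for powers, and the necessity of polylogarithmic depth for ReLU. We do not settle the circuit problems. The equivalences show that an unconditional answer to the depth question would settle them.

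## 2 Related Work

Furuya, Taniguchi and Okuda [11] constructed Picard-aligned neural operators of depth $O(\log^2(1/\varepsilon))$. Schaeffer [19] obtained the same depth for fully discrete models, with lower bounds on the number of parameters. The statistical analysis in [21] builds on the framework of [20], where the layer class, and hence the width, is fixed as the depth varies. General operator classes suffer from a curse of parametric complexity [16], which holomorphic operators avoid; see the survey [6]. These results do not decide how much depth a given equation needs at polynomial width.

Depth separations for finite-dimensional networks are proved in [8, 9, 22]. Vardi and Shamir [24] and Vardi et al. [23] showed that further separations for benign functions would imply open circuit lower bounds. We prove implications in both directions for one explicit PDE.

The closest predecessors are in computable analysis. Kawamura [13] proved that Lipschitz ordinary differential equations can be PSPACE-hard at exponential precision. Kawamura, Ota, Rösnick and Ziegler [14] proved hardness for the counting hierarchy with $C^k$ right-hand sides. Our two regimes are analogous to theirs. In those constructions the computation is programmed into a time-dependent right-hand side, whereas our equations are autonomous and elementary.

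Several tools are borrowed. Transfer from high to low frequencies is familiar from norm inflation [4]. The ReLU construction uses Barrington's theorem [3] and a symmetrization in the spirit of Kilian [15]. The upper bounds use Newton's method with increasing precision [5] and Adleman's method of fixing random samples [1]. The flattening argument is a form of self-reducibility, as in [2].

## 3 Problem Setting

### 3.1 Target Operator Class

We adopt the torus setting of [21, Section 7]. Let $d\ge1$, $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$ and $Q_T=\mathbb T^d\times[0,T]$, and consider
$$\partial_tu-\Delta u=F(u),\qquad u(0)=u_0 .$$
The class $\mathcal F_{M,L}$ consists of the $L$-Lipschitz functions on $[-M,M]$ with $F(0)=0$. The initial data lie in $U_0=\{\|u_0\|_{H^{s_0}}\le R_0\}$, where $s_0>d/2$ and $R_0>0$ is so small that $\|u_0\|_\infty\le R$ on $U_0$. We assume
$$R+TLM\le M,\qquad TL\le\delta<1 .$$
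The Picard map is then a $\delta$-contraction. Each $F\in\mathcal F_{M,L}$ has a Lipschitz solution operator $\mathcal G_F:U_0\to C(Q_T)$, and the solutions are bounded by $M$.

Our lower bounds concern two kinds of members of $\mathcal F_{M,L}$:

- **(P)** $F(u)=\kappa|u|^{p-1}u$, where $\kappa\ne0$ and $p>1$ is not an odd integer;
- **(R)** $F(u)=\kappa\max\{u,0\}$, where $\kappa>0$.

Constants $c,C$ may depend on $F$ and on all the parameters above. In particular, $T$ and $R_0$ may be arbitrarily small, and $s_0$ arbitrarily large.

### 3.2 Operator Networks and Population Risk

**Definition 3.1.** Let $\varrho$ be the coordinatewise ReLU. An *operator network* of depth $k\geq1$ and size $S\geq2$ is a map
$$\Gamma(u_0)(z)=\mathcal A_{k,z}\circ\varrho\circ\mathcal A_{k-1}\circ\cdots\circ\varrho\circ\mathcal A_0(u_0),\qquad z\in Q_T,$$
with affine layers. The first layer consists of continuous affine functionals on $C(\mathbb T^d)$, and the last depends measurably on $z$. All widths, all norms of these functionals, and all moduli of weights and biases are at most $S$.

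This includes DeepONets and PCA-Nets with ReLU branches. It also includes Fourier neural operators evaluated on a grid, such as the Picard-type model of [21]. Their size is polynomial in the number of grid points, the number of channels and the magnitude of the weights.

The *uniform error* of $\Gamma$ is $\sup_{u_0\in U_0}\|\Gamma(u_0)-\mathcal G_F(u_0)\|_\infty$. For a probability measure $\Pi$ on $U_0$ and $z$ uniform on $Q_T$, the *population risk* is
$$\mathcal L_\Pi[\Gamma]=\mathbb E_{u_0\sim\Pi,\,z}\,|\Gamma(u_0)(z)-\mathcal G_F(u_0)(z)|^2 .$$
We say that $\mathcal G_F$ has *depth $k(\varepsilon)$ at polynomial size* if, for every $\varepsilon\in(0,1/2)$, some network of depth at most $k(\varepsilon)$ and size $\varepsilon^{-O(1)}$ has uniform error at most $\varepsilon$. *Quasi-polynomial size* means $\exp((\log(1/\varepsilon))^{O(1)})$ as $\varepsilon\to0$.

### 3.3 Threshold Circuits

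Boolean values are $\pm1$. A threshold gate computes $\operatorname{sign}(w_0+\sum_iw_iy_i)$, where the weights are integers with odd sum, so that the argument never vanishes. The *size* of a circuit is the number of inputs plus the sum of the moduli of all weights.

The class $\mathsf{TC}^0_k$ consists of the families of Boolean functions with threshold circuits of depth $k$ and polynomial size, and $\mathsf{TC}^0=\bigcup_k\mathsf{TC}^0_k$. The class $\mathsf{NC}^1$ consists of the families with fan-in-two formulas of depth $O(\log n)$. All classes are non-uniform.

The $\mathsf{TC}^0$ hierarchy *collapses* if $\mathsf{TC}^0=\mathsf{TC}^0_k$ for some $k$. Depths two and three were separated in [12]. To our knowledge, whether the hierarchy collapses remains open.

## 4 The Heat Flow as a Circuit

**Theorem 4.1 (Embedding of circuits).** Let $\mathsf g:\{\pm1\}^n\to\{\pm1\}$, and assume one of the following.

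1. $F$ is of type (P), $\mathsf g$ has a threshold circuit of depth $\ell\ge1$ and size $s\ge2$, and $\eta=s^{-C\ell^2p^\ell}$.
2. $F$ is of type (R), $\mathsf g$ has a fan-in-two formula of depth $\ell\ge2$, and $\eta=\exp(-C\ell^2\log\ell)$.

Then there are $f_0,\dots,f_n\in C^\infty(\mathbb T^d)$ such that, for every $\xi\in\{\pm1\}^n$, the datum $u_0^\xi=f_0+\sum_i\xi_if_i$ belongs to $U_0$ and
$$\mathsf g(\xi)\,\mathcal G_F(u_0^\xi)(x,t)\ge\eta\qquad\text{for all }x\in\mathbb T^d,\ t\in[T/2,T].$$

The difficulty is that each nonlinear deposit is far smaller than the pattern that produces it. Even a slight low-frequency remnant of an early layer would overwhelm the later ones. We therefore arrange for many moments of every pattern to cancel, whatever the input.

In case (P) we place exact copies of a subcircuit, with both signs, on level sets of a Chebyshev polynomial. Case (R) has no sign symmetry. There we arrange that the multiset of objects being merged depends only on the output bit, and we merge them where the equation is linear. The proof is given in Appendices A–C.

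## 5 Depth Upper Bounds

**Theorem 5.1 (Sufficient depth).** Let $F\in\mathcal F_{M,L}$. At polynomial size, $\mathcal G_F$ has depth

1. $O(\log(1/\varepsilon))$ in general;
2. $O(\log\log(1/\varepsilon))$ if $F\in C^{1,\alpha}([-M,M])$ for some $\alpha\in(0,1]$;
3. $O(1)$ if $F(u)=\kappa u^p$ with $p\in\mathbb N$.

The networks read $u_0$ only through point sensors.

Part 1 is the known Picard construction, and part 3 is a branching expansion in the style of McKean [18]. Both are included for comparison. For part 2, we observe that a whole Newton step, including its linear solve, is a Feynman–Kac average and so has constant depth. The details are in Appendix D.

## 6 When Depth Is Necessary

**Theorem 6.1 (Bounded depth).** Let $F$ be of type (P). The following are equivalent.

1. For every $\alpha\in(0,1]$ and every $H\in\mathcal F_{M,L}\cap C^{1,\alpha}$, the operator $\mathcal G_H$ has bounded depth at polynomial size.
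2. The operator $\mathcal G_F$ has bounded depth at polynomial size.
3. For every probability measure $\Pi$ on $U_0$ there are $k,C$ such that, for every $\varepsilon\in(0,1/2)$, some network of depth at most $k$ and size $\varepsilon^{-C}$ has $\mathcal L_\Pi[\Gamma]\le\varepsilon^2$.
4. The $\mathsf{TC}^0$ hierarchy collapses.

The implication from 3 to 4 combines Theorem 4.1 with the minimax theorem. The converse needs more than the depth bound of Theorem 5.1, because flattening $\log\log(1/\varepsilon)$ layers one at a time gives only quasi-polynomial size. We use the fact that the early Newton steps run at low precision and are much smaller than the last one.

**Theorem 6.2 (Growing depth).**

1. Let $F$ be of type (P). Then $\mathcal G_F$ has depth $o(\log\log(1/\varepsilon))$ at quasi-polynomial size if and only if every family of threshold circuits of polynomial size and depth $O(\log\log n)$ has an equivalent family of quasi-polynomial size and depth $o(\log\log n)$.
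2. Let $F$ be of type (R). Then $\mathcal G_F$ has depth $(\log(1/\varepsilon))^{o(1)}$ at quasi-polynomial size if and only if every family in $\mathsf{NC}^1$ has threshold circuits of quasi-polynomial size and depth $(\log n)^{o(1)}$. The same holds with both depths replaced by $O(1)$.
3. In case (R), depth $O((\log(1/\varepsilon))^\theta)$ at quasi-polynomial size for $\mathcal G_F$ implies depth $(\log n)^{2\theta+o(1)}$ at quasi-polynomial size for $\mathsf{NC}^1$.

The best general depth bound that we know for $\mathsf{NC}^1$ is $O(\log n/\log\log n)$ [7]. Unless it can be improved by a power of $\log n$, the Picard depth is therefore optimal on $\mathcal F_{M,L}$ up to a factor of two in the exponent. Both theorems are proved in Appendix E.

**Corollary 6.3 (Learning with bounded depth).** Let $F$ be of type (P), and assume that the $\mathsf{TC}^0$ hierarchy does not collapse. Then there is a law $\Pi$ on $U_0$ with the following property. No learning rule that returns a network of bounded depth and size polynomial in the sample size $n$ attains risk $O(n^{-a})$ with positive probability, for any $a>0$. This holds even if $F$ is known.

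Indeed, the outputs of such a rule would verify condition 3 of Theorem 6.1 for $\Pi$. By contrast, the Picard-type estimator of [21, Theorem 7.4] has risk $O(n^{-1/2})$ for every $\Pi$, with $O(\log n)$ blocks and $F$ unknown.

## 7 Conclusion

The depth needed to represent a semilinear heat flow depends on the regularity of its nonlinearity. For $-u^3$, bounded depth suffices. For $-|u|u$, doubly logarithmic depth suffices, and bounded depth suffices exactly when the $\mathsf{TC}^0$ hierarchy collapses. For $\max\{u,0\}$, flattening the solution operator is equivalent, at quasi-polynomial size, to flattening $\mathsf{NC}^1$. Unless the corresponding circuit classes collapse, the growing depth of solver-aligned models is thus required by the equation.

## Limitations

The embeddings, upper bounds and equivalences are unconditional. The resulting depth lower bounds are conditional on circuit conjectures. Our notion of size bounds the weights as well as the widths, and the polynomial exponents are large. The hard law in Corollary 6.3 is built from multiscale data, and we make no claim for Gaussian laws. For ReLU, a gap remains between the exponents $1/2$ and $1$ of $\log(1/\varepsilon)$.

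## A Localized Initial Data

The data in Theorem 4.1 depend only on the first coordinate, and we construct them on the real line. In Appendices A–C, $G_t$ is the heat kernel on $\mathbb R$, and $\|\cdot\|$ is the $L^1$ norm or the total variation.

Let $\mathcal S(t)$ be the flow of $u_t=u_{xx}+\tilde F(u)$. In case (P), $\tilde F$ is the extension of $F$ by constants outside $[-M,M]$. In case (R), $\tilde F(u)=\kappa u_-$ with $u_-=\max\{-u,0\}$; this is the equation satisfied by $e^{-\kappa t}u$.

A difference of two solutions solves a linear heat equation with a potential bounded by $L$. Hence, for $t\le1$,
$$|\mathcal S(t)f|\le C\,G_t*|f|,\qquad \|\mathcal S(t)f-\mathcal S(t)f'-G_t*(f-f')\|\le Ct\|f-f'\|. \tag{A.1}$$

We use two integers $N\ge3$ and $K\ge N^2$, with $K$ always above a sufficiently large constant. In particular $e^{-K/2}\le K^{-N}$. Constants never depend on $N$, $K$ or the circuit.

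For $0<r\le1/K$, an *$r$-cell* is a smooth function $f$ supported in $[-r,r]$ with $|f|\le1$. Its *profile* is $[f]_r=\mathcal S(r^2)f$, and its *mass* is $\int[f]_r$. By (A.1) and the Gaussian tail bound,
$$\int_{|x|\ge Kr/2}|\mathcal S(t)f|\le e^{-2K}\qquad(t\le2r^2). \tag{A.2}$$

Suppose that $H(0)=0$, that $H$ is $\Lambda$-Lipschitz on $\{|a|\le\sup\sum_i|u_i|\}$, and that the points $x_i$ are $h$-separated. Comparing at each point with the term whose centre is nearest gives
$$\Big\|H\Big(\sum_iu_i\Big)-\sum_iH(u_i)\Big\|\le2\Lambda\sum_i\int_{|x-x_i|\ge h/2}|u_i|. \tag{A.3}$$

**Lemma A.1 (Separation).** For at most $K^4$ $r$-cells $f_i$, $Kr$-separated points $x_i$, and $t\le2r^2$,
$$\Big\|\mathcal S(t)\sum_if_i(\cdot-x_i)-\sum_i(\mathcal S(t)f_i)(\cdot-x_i)\Big\|\le e^{-K}.$$

*Proof.* By (A.2) and (A.3), the sum of the individual solutions solves the equation up to a source of norm at most $2LK^4e^{-2K}$. Apply Gronwall's inequality. ∎

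**Lemma A.2 (Addition).** Fix a constant $D\ge1$, and assume $r':=K^{D+4}r\le K^{-D-1}$. Let $f_1,\dots,f_J$, with $J\le K$, be $r$-cells with masses $m_i$. Suppose $\|[f_i]_r\|\le W$, where $W\ge K^{-N}$. Then $f=\sum_if_i(\cdot-iKr)$ is an $r'$-cell and
$$\Big\|[f]_{r'}-\Big(\sum_im_i\Big)G_{r'^2}\Big\|\le K^{-D}W .$$

*Proof.* By Lemma A.1 and (A.2), $\mathcal S(r^2)f$ is within $2e^{-K}$ of a function $\phi$ supported in $|x|\le2K^2r$, with $\|\phi\|\le KW$ and $\int\phi=\s_{}\!\!\!\phantom{}\sum_i m_i+O(e^{-K})$. We have
$$\|G_{r'^2-r^2}(\cdot-y)-G_{r'^2}\|\le C(|y|+r)/r'. \tag{A.4}$$
Together with (A.1), this bounds the error by $CKW(K^2r/r'+r'^2)+Ce^{-K}\le CK^{-D-1}W$. ∎

**Lemma A.3 (Moments).**

(a) Let a signed measure $\nu$ on $[-H,H]$ annihilate all polynomials of degree less than $N$. Then $\|\nu*G_t\|\le K^{-N-2}\|\nu\|$ for $t\ge K^4H^2/2$.

(b) For $1\le k\le N$ and $|y|\le1$, put
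$$\theta_k=\frac{(2k-1)\pi}{2N},\qquad x_k(y)=\cos\Big(\theta_k+\frac{(-1)^ky}{N}\Big).$$
Then $\sum_kx_k(y)^m$ is independent of $y$ for $0\le m<N$.

*Proof.* (a) We have $\|G_t^{(N)}\|\le\|G_{t/N}'\|^N\le(N/t)^{N/2}$ and $N!\ge N^{N/2}$. Taylor's formula therefore gives $\|\nu*G_t\|\le\|\nu\|(H/\sqrt t)^N$, and $N\ge3$ yields the claim.

(b) The $x_k(y)$ are the $N$ roots of $T_N(x)-\sin y$, where $T_N$ is the Chebyshev polynomial. Only the constant coefficient depends on $y$, so Newton's identities apply. ∎

**Lemma A.4 (Readout).** Let $f$ be an $r$-cell with $\|[f]_r-mG_{r^2}\|\le K^{-1/2}|m|$ and $|m|\ge K^{-N}$. If the periodic extension $u_0$ of $f$ belongs to $U_0$, then
$$\operatorname{sign}(m)\,\mathcal G_F(u_0)(x,t)\ge c|m|\qquad(x\in\mathbb T^d,\ T/2\le t\le T).$$

*Proof.* Let $\bar u$ be the periodic solution for $\tilde F$. As in Lemma A.1, $\bar u(r^2)$ is within $e^{-K}$ in $L^1(\mathbb T)$ of the periodization of $[f]_r$. Say $m>0$. The positive part of $\bar u(r^2)$ then has norm at least $m/2$, and the negative part has norm at most $2K^{-1/2}m$.

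The function $\bar u$ solves a linear equation whose propagator over a time $\tau$ lies between $e^{-L\tau}e^{\tau\Delta}$ and $e^{L\tau}e^{\tau\Delta}$. For $\tau\in[T/4,T]$, the periodic heat kernel is bounded above and below by positive constants. Thus $\bar u(t)\ge cm-CK^{-1/2}m$. The case $m<0$ is identical. ∎

## B Power Nonlinearities: Proof of Theorem 4.1(1)

Write $\Phi(u)=|u|^{p-1}u$. This function is odd, multiplicative, and smooth except at $0$, where it is not $C^\infty$. The flow $\mathcal S(t)$ commutes with $f\mapsto-f$.

### B.1 A Pattern That Leaves Only Nonlinear Mass

**Lemma B.1.** There is a finite sum $\beta=\sum_i\sigma_i\delta_{y_i}$, with distinct $y_i$ and $\sigma_i=\pm1$, with two properties. It annihilates polynomials of degree at most two. The function $j(t)=\int\Phi(\beta*G_t)\,dx$ is integrable on $(0,\infty)$, and $I_0:=\int_0^\infty j\ne0$.

*Proof.* Let $\mathsf T_h$ be translation by $h$, and let $\mathsf D=(1-\mathsf T_1)^3$. For $\theta\in L^1$ with $|\theta|\le1$, put
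$$J(\theta)=\int_0^\infty\!\!\int\Phi(\mathsf D\theta*G_t)\,dx\,dt .$$
Since $\|\mathsf DG_t\|\le C\min\{1,t^{-3/2}\}$, the functional $J$ is finite and $L^1$-continuous.

For $\theta^a=\mathbf 1_{[0,1)}+a\mathbf 1_{[1,2)}$ we have
$$\int\Phi(\mathsf D\theta^a)=\Phi(1)+\Phi(a-3)+\Phi(3-3a)+\Phi(3a-1)-\Phi(a).$$
Near $a=0$ only the last term is non-smooth, so the sum is nonzero for some small $a$. The sum is minus the right derivative of $t\mapsto J(\theta^a*G_t)$ at $0$. Hence $J$ does not vanish identically, and $J(\theta)\ne0$ for some continuous compactly supported $\theta$ with $|\theta|\le1$.

Let $\Theta(x)=\int_{-\infty}^x\theta$. For $m\in\mathbb N$, define
$$e_k=\lfloor m\Theta(k/m)\rfloor-\lfloor m\Theta((k-1)/m)\rfloor\in\{0,\pm1\},\qquad \beta_m=\prod_{i=1}^3(1-\mathsf T_{1+2^{-i}/m})\sum_ke_k\delta_{k/m}.$$
The eight translates lie in different cosets of $m^{-1}\mathbb Z$. Thus $\beta_m$ consists of $O(m)$ signed unit masses at distinct points of $(8m)^{-1}\mathbb Z$, and it annihilates quadratic polynomials. Moreover, $\beta_m/m\to\mathsf D\theta$ weakly, with bounded supports and bounded total variation. So $j_m(t):=\int\Phi(m^{-1}\beta_m*G_t)$ converges to $\int\Phi(\mathsf D\theta*G_t)$ for each $t>0$.

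For $t\ge m^{-2}$, the function $m^{-1}\beta_m*G_t$ is uniformly bounded, so $|j_m(t)|\le C\min\{1,t^{-3/2}\}$. For $t'=m^2t\le1$, write $\beta_m=\sum\sigma_i\delta_{y_i}$ and rescale:
$$j_m(t)=m^{-1}\int\Phi\Big(\sum_i\sigma_iG_{t'}(x-my_i)\Big)dx .$$
The individual integrals $\int\Phi(\sigma_iG_{t'})$ sum to zero, and the centres are $1/8$-separated. By (A.3), $|j_m(t)|\le Ct'^{-(p-1)/2}e^{-c/t'}\le C$. Dominated convergence gives $\int j_m\to J(\theta)\neq0$. Take $\beta=\beta_m$ for one large $m$. ∎

**Lemma B.2.** There is a constant $B$ such that, for all admissible $N$ and $K$, the following holds. Some sum $\nu$ of at most $K$ signed unit masses, at $K$-separated points of $[-K^{B-2},K^{B-2}]$, annihilates polynomials of degree less than $N$ and satisfies
$$K^{-B}\le|I|\le K^{3B},\qquad I:=\int_2^{K^{2B}}\!\!\int\Phi(\nu*G_t)\,dx\,dt .$$

*Proof.* Put $B_1=5p+13$, $B=2B_1+5p+11$, $H=K^{B-2}$ and $\tau=K^4/H$. With $\beta$ from Lemma B.1, define
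$$\nu=\sum_{k=1}^N\sum_i\sigma_i\delta_{Hx_k(\tau y_i)} .$$
There are $O(N)\le K$ terms. The moments vanish by Lemma A.3(b), because $\sum_i\sigma_i=0$. Taylor's formula gives
$$Hx_k(\tau y_i)=H\cos\theta_k-(-1)^kh_ky_i+O(K^{10-B}),\qquad h_k:=\frac{K^4\sin\theta_k}{N}\in[K^3,K^4]. \tag{B.1}$$
The centres $H\cos\theta_k$ are $H/K$-separated, so all the points are $K$-separated. For $t\ge2$, both the $L^1$ and the $L^\infty$ norm of $\nu*G_t$ are at most $K$. This gives the upper bound for $|I|$.

For the lower bound, split the time integral at $t_1=K^{2B_1}$. Expand $y\mapsto G_t(\cdot-Hx_k(y))$ to third order and use the moments of $\beta$. This gives
$$\|\nu*G_t\|\le CK\tau^3\big(H^3t^{-3/2}+Ht^{-1/2}\big).$$
Hence the times $t\ge t_1$ contribute at most $CK^p(K^{12-B_1}+K^{16-B})\le CK^{-4p-1}$.

For $t\le t_1$, dropping the remainder in (B.1) changes the integral by at most $Ct_1K^{p+10-B}=CK^{-4p-1}$. The resulting measure is a sum of $N$ dilated, and possibly reflected, copies of $\beta$. By (A.3), their interactions contribute $O(e^{-K})$. Scaling each copy, we obtain
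$$I=\sum_kh_k^{3-p}\int_{2/h_k^2}^{t_1/h_k^2}j(t)\,dt+O(K^{-4p-1}).$$
Each integral is within $|I_0|/2$ of $I_0$, and $h_k^{3-p}\ge K^{-4p}$. Thus $|I|\ge cK^{-4p}\ge K^{-B}$. ∎

### B.2 Neurons and Threshold Gates

Put $D=p+3B+2$, and write the measure of Lemma B.2 as $\nu=\sum_i\sigma_i\delta_{X_i}$.

**Lemma B.3 (Activation).** Let $r\le K^{-2D}$ and $0<\mu\le K^{-2}r$. Put
$$\lambda=\kappa r^2(\mu/r)^{p-1},\qquad A=\mu\lambda I,\qquad r'=K^Br,$$
and assume $\mu|\lambda|\ge K^{-N}$. Let $f$ be an $r$-cell with $\|[f]_r-a\mu G_{r^2}\|\le K^{-D}\mu$, where $|a|\le1$. Then $f'=\sum_i\sigma_if(\cdot-rX_i)$ is an $r'$-cell, and
$$\|[f']_{r'}\|\le K^D|A|,\qquad \Big|\int[f']_{r'}-A\Phi(a)\Big|\le|A|/K .$$

*Proof.* Rescale a solution $u$ to $(r/\mu)u(r^2t,rx)$. This divides $L^1$ norms by $\mu$. Let $\phi$ be the rescaling of $\mathcal S(2r^2)f$. By (A.1),
$$\|\phi\|+\|\phi\|_\infty\le C,\qquad\|\phi-aG_2\|\le2K^{-D}.$$

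Let $V$ be the rescaled solution on $[2,t_*]$, $t_*=K^{2B}$, with $V(2)=\nu*\phi$. By oddness, Lemma A.1 and (A.1), it differs from the rescaled solution with datum $f'$ by at most $Ce^{-K}/\mu\le Ce^{-K/2}|\lambda|$. It therefore suffices to study $V$.

By (A.1), $\|V\|+\|V\|_\infty\le CK$. The unscaled amplitude is at most $C/K\le M$, so $V_t=V_{xx}+\lambda\Phi(V)$. Duhamel's formula gives
$$V(t)=\nu*G_{t-2}*\phi+w(t),\qquad\|w(t)\|\le C|\lambda|K^{p+2B}.$$
At time $t_*$, the first term has norm at most $K^{-N}\le|\lambda|$ by Lemma A.3(a). Since $|I|\ge K^{-B}$, the first claim follows.

Next, $|\lambda|\le CK^{-4D}$ implies $\|V(t)-a\,\nu*G_t\|\le CK^{1-D}$. The function $V(2)$ has integral exactly zero. Consequently
$$\int V(t_*)=\lambda\int_2^{t_*}\!\!\int\Phi(V)=\lambda I\,\Phi(a)+O(|\lambda|K^{2B+p-D}).$$
The error is $O(|\lambda I|K^{-2})$, which proves the second claim. ∎

**Lemma B.4 (Sign function).** For every $s\ge2$ there are an integer $P\in[3,s^C]$, a number $Z\in[1,2P^{p+1}]$, and at most $P$ integer pairs $(\alpha_i,b_i)$ with $2s|\alpha_i|+|b_i|\le P$, such that
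$$\Big|\sum_i\Phi(\alpha_i\sigma+b_i)-Z\operatorname{sign}\sigma\Big|\le\frac Z{8s}\qquad(1/2\le|\sigma|\le2s).$$

*Proof.* We use a form of Calderón's reproducing formula. Let $\psi$ be a finite difference of $\Phi$, with step one and fixed order greater than $p+1$. It is Lipschitz and $O((1+|x|)^{-1})$. It is not zero, because its terms are singular at different points.

The Hilbert transform of $\psi$ is therefore continuous and not identically zero. So there is a rational $b$ such that $\omega(y)=\psi(b+y)-\psi(b-y)$ satisfies
$$c_0:=\int_0^\infty\frac{\omega(y)}y\,dy\ne0 .$$
For $y>0$, the function $\omega(y)/y$ is $O(\min\{1,y^{-2}\})$ and has derivative $O(1/y)$. Since $\omega$ is odd, a Riemann sum with mesh $|\sigma|/Q$ gives
$$\sum_{j=1}^{Q^2}\frac{\lfloor Q^3/j\rfloor}{Q^3}\,\omega\Big(\frac{j\sigma}Q\Big)=c_0\operatorname{sign}\sigma+O\Big(\frac{s\log Q}Q\Big).$$

Take for $Q$ a multiple of the denominator of $b$, of size $Cs^3$ with $C$ large. Multiply by $\operatorname{sign}(c_0)Q^{3+p}$. By homogeneity, the left side becomes an integer combination of terms $\Phi(\alpha\sigma+b')$ with integers $\alpha,b'$. Write multiplicities as repetitions, and move the signs inside $\Phi$. All integers involved are $s^{O(1)}$, and $Z=|c_0|Q^{3+p}\ge1$. The upper bound on $Z$ follows from the inequality just proved. ∎

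### B.3 Induction over the Layers

Insert identity gates so that the circuit is layered. Include a gate with constant value $1$ in each layer, and treat each bias as a weight on that gate. The weights of each gate have total modulus at most $s$.

Take $K\ge48sP^{p+1}$, and put
$$E=2D+B+10,\qquad r_j=K^{-E(\ell-j)-E_0},$$
where the constant $E_0$ is fixed below. We construct numbers $\mu_j>0$ and, for each gate $\mathsf h$ in layer $j$, an $r_j$-cell $f_{\mathsf h}$ that is affine in $\xi$. These satisfy
$$\|[f_{\mathsf h}]_{r_j}\|\le3\mu_j,\qquad\int[f_{\mathsf h}]_{r_j}=a_{\mathsf h}\mu_j,\qquad|a_{\mathsf h}-\mathsf h(\xi)|\le\frac1{2s}. \tag{B.2}$$
The cell of the constant gate is independent of $\xi$ and has $a_{\mathsf h}=1$ exactly.

**Layer 0.** Let $k_0=\lceil s_0\rceil$, and fix a nonzero smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$. The constant gate has the cell $f_*=r_0^{k_0+1}\chi(\cdot/r_0)$, and input $i$ has the cell $\xi_if_*$. Let $\mu_0\asymp r_0^{k_0+2}$ be the mass of $f_*$. Positivity and oddness give (B.2).

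**Step 1: Weighted sums.** Let $\mathsf h$ be a gate in layer $j+1$ with weights $w_{\mathsf h'}$. Then $\sigma=\sum w_{\mathsf h'}a_{\mathsf h'}$ satisfies $1/2\le|\sigma|\le2s$ and $\operatorname{sign}\sigma=\mathsf h(\xi)$.

For each pair in Lemma B.4, at most $P$ cells $\pm f_{\mathsf h'}$ have total mass $(\alpha_i\sigma+b_i)\mu_j$. Add them by Lemma A.2 with exponent $D$. The result satisfies the profile hypothesis of Lemma B.3 with
$$r=K^{D+4}r_j,\qquad\mu=P\mu_j,\qquad a=(\alpha_i\sigma+b_i)/P .$$

**Step 2: Activation.** Apply Lemma B.3 to each of these cells. The number $A$ is the same for all of them and is independent of $\xi$. If $A<0$, negate the resulting cells.

**Step 3: Thresholding.** Add the cells over $i$ by Lemma A.2, with exponent $D+2$ and $W=K^D|A|$. This defines the $r_{j+1}$-cell $f_{\mathsf h}$. With $\mu_*=|A|P^{-p}Z$, we obtain a number $m_{\mathsf h}$ such that
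$$\|[f_{\mathsf h}]_{r_{j+1}}-m_{\mathsf h}G_{r_{j+1}^2}\|\le\frac{|A|}{K^2}\le\frac{\mu_*}K,\qquad|m_{\mathsf h}-\mu_*\mathsf h(\xi)|\le\frac{\mu_*}{8s}+\frac{P|A|}K. \tag{B.3}$$
So the mass of $f_{\mathsf h}$ is within $\mu_*/(6s)$ of $\mu_*\mathsf h(\xi)$. Define $\mu_{j+1}$ to be the mass of the new constant gate. Then (B.2) holds in layer $j+1$.

**Choice of parameters.** Put $\rho_j=\mu_j/r_j$. The formula for $A$ and the bounds on $I$, $P$ and $Z$ give
$$K^{-C_1}r_j^2\rho_j^p\le\rho_{j+1}\le K^{C_1}r_j^2\rho_j^p,$$
with $C_1$ independent of $E_0$. Fix $E_0=C_1+2D+3$. Then $\rho_j\le\rho_0\le K^{-2}$, and all smallness hypotheses of Lemmas A.2 and B.3 hold.

Since $\log_K(1/r_j)\le C\ell$, induction gives $\log_K(1/\rho_j)\le C\ell p^j$. Therefore $\mu_j$, $\mu|\lambda|$, $|A|$ and $|m_{\mathsf h}|$ are all at least $K^{-C_2\ell p^\ell}$. At each stage, the bounds needed to apply the lemmas use only the preceding layer, and $C_2$ does not depend on $N$.

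The choice $N=\lceil C_2\ell p^\ell\rceil+3$ thus secures the remaining hypotheses. The least admissible $K$ satisfies $\log K\le C\ell\log s$.

The output cell is a sum of disjointly supported translates of $\pm f_*$ and $\pm\xi_if_*$. Its $C^{k_0}$ norm is $O(r_0)$, so its periodic extension lies in $U_0$. By (B.3) and Lemma A.4, the margin is at least $cK^{-N}\ge s^{-C\ell^2p^\ell}$. ∎

## C The ReLU Nonlinearity: Proof of Theorem 4.1(2)

Here $\mathcal S(t)$ is the flow of $u_t=u_{xx}+\kappa u_-$. Nonnegative data evolve to $G_t*f$, and nonpositive data evolve to $e^{-\kappa t}G_t*f$. For all data, $\mathcal S(t)f\ge G_t*f$.

We use Barrington's theorem [3] in the following form. For a fan-in-two formula of depth $\ell$, there are $4^\ell$ permutation matrices of order five, each depending on one input bit. Their product is the identity when the formula is true, and a five-cycle otherwise. It thus suffices to compute the entries of a product of $2^J$ such matrices, where $J=2\ell$.

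Put
$$r_j=K^{-21(J-j)-40},\qquad\rho=K^{-6}r_0,\qquad\mu_0=\rho^{k_0+2},\qquad\eta_j=K^{2j-N},$$
with $k_0=\lceil s_0\rceil$. Choose $N=O(J^2)$ so that
$$\eta_J\le K^{-7}\mu_0\prod_{j<J}r_j^2, \tag{C.1}$$
and take the least admissible $K$.

Let $\chi_\rho=\rho^{-1}\chi(\cdot/\rho)$, where $\chi$ is now a smooth probability density supported in $[-1,1]$. A *bump* is a multiple of $\chi_\rho$. For $|m|\le K^3\mu_0$ and $\rho\le r\le1/K$, some bump has profile exactly $m\,G_{r^2}*\chi_\rho$. Its $C^{k_0}$ norm is $O(K^3\rho)$. All our data will be sums of disjointly supported translates of such bumps, and so will lie in $U_0$.

**Lemma C.1 (Cancellation).** Let $\rho\le r\le K^{-7}$ and $r'=K^6r$. Let $f$ be an $r$-cell with $\|[f]_r\|\le W\le K^2\mu_0$. There is a sum $b$ of at most $2K^3$ bumps, centred at distinct points of $Kr\mathbb Z\setminus\{0\}$, such that $f+b$ is an $r'$-cell and
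$$\|[f+b]_{r'}\|\le Cr'^2W+CK^{-N}.$$

*Proof.* Measure lengths in units of $r$. Let $\phi$ be the restriction of $[f]_r$ to $[-K,K]$. Let $\psi$ be the restriction of the bump profile to the same interval, normalized to mass one. Put $Y=\{y\in K\mathbb Z:0<|y|<K^4\}$.

Let $Q$ be a polynomial of degree less than $N$, with supremum norm one on $[-K^4,K^4]$. Markov's inequality for polynomials gives $|Q'|\le N^2K^{-4}\le K^{-3}$ there. Hence
$$\max_{y\in Y}\Big|\int Q\,\psi(\cdot-y)\Big|\ge\frac12,\qquad\Big|\int Q\phi\Big|\le W .$$
By the Hahn–Banach theorem, there are numbers $m_y$ with $\sum|m_y|\le2W$ such that $\phi+\sum_ym_y\psi(\cdot-y)$ annihilates all such polynomials.

Place a bump with profile mass $m_y$ at each $y$. By Lemma A.1 and (A.2), the solution at time $r^2$ is within $Ce^{-K}$ of that sum. Now apply (A.1) and Lemma A.3(a). ∎

**The induction hypothesis.** To every entry of every product of $2^j$ matrices of the above kind, we assign an $r_j$-cell that is affine in $\xi$. Its *label* is the value $a\in\{0,1\}$ of the entry. We require $\mu_j>0$ and two reference cells with profiles $\Psi_0,\Psi_1$, such that every cell $f$ with label $a$ satisfies
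$$\|[f]_{r_j}-\Psi_a\|\le\eta_j,\qquad\|\Psi_a-a\mu_jG_{r_j^2}\|\le K^{-5}\mu_j. \tag{C.2}$$
We also require $r_{j-1}^2\mu_{j-1}\le\mu_j\le\mu_{j-1}$ for $j\geq1$.

For $j=0$, take the cell $a\mu_0\chi_\rho$. It is affine in $\xi$ because $a$ depends on one bit.

In the induction step, $\approx$ denotes equality up to an unscaled $L^1$ error $O(K\eta_j)$. Such an error is at most $\eta_{j+1}$, and by (C.1) it is at most $K^{-7}r_j^2\mu_j$.

**Step 1: An interaction.** Measure lengths in units of $r_j$, times in units of $r_j^2$, and masses in units of $\mu_j$. The equation becomes $V_t=V_{xx}+\lambda V_-$ with $\lambda=\kappa r_j^2$.

Given cells with labels $a,a'$, place them at $K$ and $2K$. Place bumps with profile masses $-1$ and $2$ at $3K$ and $4K$. Regard the result as a $K^3r_j$-cell, and call it an *interaction cell*.

Let $V^{aa'}$ be the solution whose value at time $1$ is the sum of $\Psi_a(\cdot-K)$, $\Psi_{a'}(\cdot-2K)$ and the two bump profiles. Put $\Theta_{aa'}=V^{aa'}(K^6)$. By Lemma A.1 and (A.1), the profile of the interaction cell equals $\Theta_{aa'}$ up to an unscaled error $O(\eta_j)$. We need two properties of these four functions.

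First, they are almost nonnegative. Up to an error $e^{-K}$, the function $V^{aa'}(1)$ equals a function $\phi$ supported in $[0,5K]$, with $\|\phi\|\le6$ and $\int\phi\ge1/2$. For $t=K^6-1$, $|x|\le K^4$ and $|y|\le5K$, we have $G_t(x-y)/G_t(x)=1+O(1/K)$. So $G_t*\phi>0$ on $|x|\le K^4$, and its norm outside this interval is at most $e^{-K}$. Since the nonlinear flow dominates the heat flow,
$$\|(\Theta_{aa'})_-\|\le2e^{-K}. \tag{C.3}$$

Second, the mixed difference $\Omega=\Theta_{11}-\Theta_{10}-\Theta_{01}+\Theta_{00}$ satisfies
$$\|\Omega\|\le C\lambda K^6,\qquad\int\Omega\ge c\lambda K^2. \tag{C.4}$$
The linear terms of Duhamel's formula cancel exactly in $\Omega$, which gives the first bound. For the second, put
$$v=G_t(\cdot-K),\qquad v'=G_t(\cdot-2K),\qquad b=2G_t(\cdot-4K)-G_t(\cdot-3K).$$
By (C.2) and (A.1), $\|V^{aa'}(t)-b-av-a'v'\|\le CK^{-5}$ on $[1,K^6]$. Hence
$$\int\Omega=\lambda\int_1^{K^6}\!\!\int\big[(b+v+v')_--(b+v)_--(b+v')_-+b_-\big]dx\,dt+O(\lambda K).$$
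The integrand is nonnegative by convexity. It is positive where $0<-b<v+v'$, and this open set is nonempty at every time because $b$ changes sign. By scaling, the times $K^2\le t\le2K^2$ contribute $cK^2$. This proves (C.4).

**Step 2: Forgetting the inputs.** Return to the original units. Write a product of length $2^{j+1}$ as $PP'$, with both factors of length $2^j$. For the entry $(i,k)$, form the five interaction cells of the pairs $(P_{iq},P'_{qk})$, $q=1,\dots,5$. Since $P$ and $P'$ are permutation matrices,
$$\sum_{q=1}^5\Theta_{P_{iq}P'_{qk}}=\begin{cases}\Theta_{11}+4\Theta_{00}&\text{if }(PP')_{ik}=1,\\ \Theta_{10}+\Theta_{01}+3\Theta_{00}&\text{if }(PP')_{ik}=0.\end{cases} \tag{C.5}$$

Let $\omega_q$ be the sum of the unit masses at the $N$ points $K^7r_j\,x_l(q/5)$, $1\le l\le N$, of Lemma A.3. Put a copy of the $q$th interaction cell at each point of $\omega_q$. The $5N$ points are separated by $cK^7r_j/N^2\ge K^4r_j$. Regard the sum as an $r_*$-cell, where $r_*=K^9r_j$.

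By Lemma A.1 and (C.3), the solution at time $K^6r_j^2$ is $\approx\sum_q\omega_q*(\Theta_{P_{iq}P'_{qk}})_+$. This function is nonnegative, so it evolves by the linear heat flow. By Lemma A.3, every $\omega_q$ can be replaced by $\omega_1$ at time $r_*^2$. The profile is therefore
$$\approx\ \omega_1*G_{r_*^2-K^6r_j^2}*\sum_q\Theta_{P_{iq}P'_{qk}} .$$
By (C.5), it depends only on the new label, up to $\approx$.

Choose one reference cell for each label, with profiles $\Psi_0'$ and $\Psi_1'$. Put $\mu_{j+1}=\int(\Psi_1'-\Psi_0')$. By (C.4),
$$r_j^2\mu_j\le\mu_{j+1}\le\mu_j,\qquad\|\Psi_1'-\Psi_0'\|\le CK^4\mu_{j+1},\qquad\|\Psi_0'\|\le K\mu_j .$$

**Step 3: Removing the common part.** Apply Lemma C.1 to the reference cell with label $0$, and apply it again to the result. Add the same bumps to all the cells. We obtain $r_{j+1}$-cells, since $r_{j+1}=K^{12}r_*$. The new reference profile with label $0$ has norm at most
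$$CK^{73}r_j^4\mu_j+CK^{-N}\le CK^{-7}\mu_{j+1}.$$

The bumps are common to all cells. By Lemma A.1 and (A.1), the difference of any two profiles therefore evolves by the heat flow, up to a relative error $O(r_{j+1}^2)$ and an absolute error $O(e^{-K})$. In particular, profiles with equal labels remain $\approx$ each other.

By (A.2) and (A.4), the difference of the two reference profiles becomes $\mu_{j+1}G_{r_{j+1}^2}$, up to an error
$$CK^4\mu_{j+1}\big(Kr_*/r_{j+1}+r_{j+1}^2\big)+Ce^{-K}\le CK^{-7}\mu_{j+1}.$$
This proves (C.2) at level $j+1$.

**Readout.** Take the cell of the $(1,1)$ entry of Barrington's product. Add a bump with profile mass $-\mu_J/2$, using Lemma A.2 with $D=1$. The total mass has sign $\mathsf g(\xi)$ and modulus at least $\mu_J/3$. Lemma A.4 gives the margin
$$c\mu_J\ge cK^{-N}\ge\exp(-C\ell^2\log\ell). \qquad ∎$$

## D Upper Bounds: Proof of Theorem 5.1

### D.1 Digital Representation

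A number on a finite grid is stored in unary: each bit says whether the number is at least a given grid value. The number is then an affine function of its bits.

**Lemma D.1.** Let at most $Q$ numbers be given in unary, on grids with at most $Q$ values. Let $h_1,\dots,h_Q$ be functions bounded by $Q$, each depending on two of the numbers. A threshold circuit of depth two and size $Q^{O(1)}$ computes $\sum_ih_i$ in unary, with error at most $1/Q$.

*Proof.* The first layer computes the indicator of each possible pair of values. This is a conjunction of at most four literals. Round the values of the $h_i$ to multiples of $1/(4Q^2)$. The second layer compares the resulting weighted sum of indicators with the output grid values. ∎

The same construction rounds and clips a unary number to another grid.

By Sobolev embedding and Duhamel's formula, the solutions $\mathcal G_F(u_0)$, $u_0\in U_0$, are uniformly Hölder continuous on $Q_T$. For each $\varepsilon$, partition $Q_T$ and $\mathbb T^d$ into $\varepsilon^{-O(1)}$ boxes on which all solutions and all data oscillate by at most $\varepsilon^2$. We use three notions.

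- An *$\varepsilon$-table* is a function that is constant on these boxes, with values in $\varepsilon^2\mathbb Z\cap[-M,M]$.
- An *$\varepsilon$-reading* of $u_0$ is a table on $\mathbb T^d$ within $2\varepsilon^2$ of $u_0$.
- An *$\varepsilon$-code* of $u=\mathcal G_F(u_0)$ is a table on $Q_T$ within $\varepsilon$ of $u$.

**Lemma D.2 (From circuits to networks).** Suppose that a circuit of depth $k$ and size $S$ maps arbitrary readings of any $u_0\in U_0$, at prescribed accuracies not smaller than $\varepsilon$, to an $\varepsilon$-code of $\mathcal G_F(u_0)$. Then some operator network of depth $k+1$ and size $(S/\varepsilon)^{O(1)}$ has uniform error at most $2\varepsilon$.

*Proof.* Use one sensor in each box of each reading. There are at most $S$ sensors. For a sensor value $a$, grid spacing $h$ and any $\vartheta\in[0,1)$, the comparisons $a\ge(j-\vartheta)h$ give a valid reading.

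Let $Q=\lceil2MS/\varepsilon\rceil$. Replace each comparison by a ramp of width $h/(2Q)$. Replace each gate $\operatorname{sign}(y)$ by the clipping of $y$ to $[-1,1]$. Both operations use two ReLUs, and the clipping is exact on odd integers. Let the output at $z$ be the table entry of the box containing $z$.

Now average these networks over $\vartheta\in\{0,1/Q,\dots,1-1/Q\}$. Each sensor lies on a ramp for at most one $\vartheta$, and every output lies in $[-M,M]$. The error is at most $\varepsilon+2MS/Q\le2\varepsilon$. ∎

### D.2 One Refinement Step

**Lemma D.3.** Put $\varepsilon'=\varepsilon^{1+\alpha/2}$ if $F\in C^{1,\alpha}$, and $\varepsilon'=(1+\delta)\varepsilon/2$ in the general case. For $\varepsilon$ at most a small constant $\varepsilon_*$, some circuit of depth $O(1)$ and size $\varepsilon^{-O(1)}$ maps any $\varepsilon$-code $v$ of $u$ and any $\varepsilon'$-reading $\tilde u_0$ of $u_0$ to an $\varepsilon'$-code of $u$.

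*Proof.* Let $V=F'(v)$ in the first case and $V=0$ in the second. Put $H=F(v)-Vv$. Let $w$ be the mild solution of
$$w_t=\Delta w+Vw+H,\qquad w(0)=\tilde u_0 .$$
The difference $w-u$ solves the same linear equation with source $F(v)+V(u-v)-F(u)$. So $\|w-u\|_\infty$ is at most $C(\varepsilon^{1+\alpha}+\varepsilon'^2)$ in the first case, and at most $\delta\varepsilon+2\varepsilon'^2$ in the second.

Let $X$ be Brownian motion with generator $\Delta$, started at $x$. Let $\theta$ be independent of $X$ and uniform on $[0,t]$. The Feynman–Kac formula gives
$$w(x,t)=\mathbb E\big[e^{Y_t}\tilde u_0(X_t)+t\,e^{Y_\theta}H(X_\theta,t-\theta)\big],\qquad Y_\theta=\int_0^\theta V(X_\tau,t-\tau)\,d\tau .$$
The integrand is uniformly bounded, and there are only $\exp(\varepsilon^{-O(1)})$ pairs of tables $(v,\tilde u_0)$. By Hoeffding's inequality and a union bound, some fixed list of $\varepsilon^{-O(1)}$ samples $(X,\theta)$ approximates the expectation within $\varepsilon'^2$ for all these pairs.

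For a fixed sample, $Y_t$ and $Y_\theta$ are fixed linear combinations of the entries of $V$. One application of Lemma D.1 computes them, and a second computes the sample average. Do this at one point of each box of the $\varepsilon'$-partition, then round and clip. The additional error is $O(\varepsilon'^2)$. In both cases the total is at most $\varepsilon'$ for small $\varepsilon$. ∎

### D.3 Proof of Theorem 5.1

If $\varepsilon_*$ is small, an $\varepsilon_*$-reading determines an $\varepsilon_*$-code. Indeed, choose any datum in $U_0$ compatible with the reading and tabulate its solution. By Lipschitz continuity of $\mathcal G_F$, the error is $O(\varepsilon_*^2)$. This is a fixed Boolean map, so it has a circuit of depth two and constant size.

Now iterate Lemma D.3. Accuracy $\varepsilon/2$ is reached after $O(\log(1/\varepsilon))$ steps in general, and after $O(\log\log(1/\varepsilon))$ steps for $F\in C^{1,\alpha}$. Lemma D.2 gives parts 1 and 2.

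For part 3, induction on $j$ writes the $j$th Picard iterate as
$$u^{(j)}(z)=\int\prod_{i=1}^m\frac{u_0(x_i)}R\;d\pi_{j,z}(m,x_1,\dots,x_m).$$
The signed measure $\pi_{j,z}$ is supported on $m\le p^j$. Its total variation is at most $M$, because $R+T|\kappa|M^p\le M$.

Take $j=O(\log(1/\varepsilon))$ so that the Picard error is $O(\varepsilon^2)$. Then $m\le\varepsilon^{-O(1)}$. Replace $u_0$ by an $\varepsilon$-reading clipped to $[-R,R]$. By contraction, this changes $u^{(j)}$ by $O(\varepsilon^2)$. As in Lemma D.3, replace the integral by $\varepsilon^{-O(1)}$ fixed samples.

A product of numbers $a_i\in[-1,1]$ is determined within $O(\varepsilon^2)$ by two sums. These are the number of negative factors and $\sum_i\log\max\{|a_i|,\varepsilon^2\}$, the latter to accuracy $\varepsilon^2$. Two rounds of Lemma D.1, followed by rounding, therefore compute an $\varepsilon$-code. Apply Lemma D.2. ∎

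## E Equivalences: Proofs of Theorems 6.1 and 6.2

The following quantization argument is standard; compare [17, 24].

**Lemma E.1 (From networks to circuits).** Let $\Gamma$ have depth $k$ and size $S\ge n$. Let $\xi\mapsto u_0^\xi\in U_0$ be affine on $\{\pm1\}^n$, and let $z\in Q_T$ and $\eta\in(0,1/2)$. Some threshold circuit of depth $k+1$ and size $(S^k/\eta)^{O(1)}$ outputs the sign of $\Gamma(u_0^\xi)(z)$ whenever its modulus is at least $\eta/2$.

*Proof.* Absorb the affine map into the first layer. All preactivations, and all factors by which errors are amplified, are then at most $S^{O(k)}$.

Round the weights to multiples of $h$. Replace $\varrho(a)$ by $h\sum_{j\ge1}\mathbf 1\{a\ge jh\}$, truncated beyond the range of the preactivations. For a suitable integer $h^{-1}=(S^k/\eta)^{O(1)}$, the output changes by less than $\eta/2$. Each indicator, and the final sign, is now a threshold function of the preceding layer. Its weights are integers after multiplication by $h^{-2}$. ∎

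### E.1 Proof of Theorem 6.1

Type (P) nonlinearities belong to $C^{1,\alpha}$ with $\alpha=\min\{1,p-1\}$. Hence 1 implies 2, and clearly 2 implies 3.

**3 implies 4.** Suppose that the hierarchy does not collapse. For each $k$, choose a family $(\mathsf g_{k,n})_n\in\mathsf{TC}^0\setminus\mathsf{TC}^0_{k+2}$. Theorem 4.1 embeds $\mathsf g_{k,n}$ with margin at least $n^{-C_k}$ for $n\ge2$.

For an integer $b\ge2$, consider a finite zero-sum game. One player chooses $\xi$, and the other chooses a circuit of depth at most $k+1$ and size at most $n^b$. The second player wins if the circuit outputs $\mathsf g_{k,n}(\xi)$. Let $\pi_{k,b,n}$ be an optimal mixed strategy of the first player, and let $\Pi_{k,b,n}$ be its image in $U_0$. Let $\Pi$ be the normalization of
$$\sum_{k\ge1}\ \sum_{b,n\ge2}2^{-k-b}n^{-2}\,\Pi_{k,b,n}.$$
The total weight is less than one, so normalization only increases the coefficients.

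Assume that condition 3 holds for $\Pi$ with depth $k$. Take $\varepsilon=n^{-C_k-2}$ and the corresponding network. For every $z$, Lemma E.1 with $\eta=n^{-C_k}$ yields a circuit of depth at most $k+1$ and size at most $n^b$. The exponent $b$ is independent of $n$ and $z$.

For some $z$ with $t\ge T/2$, the mean squared error at $z$ under $\Pi_{k,b,n}$ is at most $2^{k+b+1}n^2\varepsilon^2$. By Markov's inequality, the circuit for this $z$ errs with $\pi_{k,b,n}$-probability at most $2^{k+b+3}n^{-2}$. So the value of the game is at least $3/4$ for large $n$.

By the minimax theorem, some random circuit of this depth and size is correct with probability at least $3/4$ on every $\xi$. By Hoeffding's inequality and a union bound, a majority of $O(n)$ such circuits is correct on all inputs; compare [10]. Thus $(\mathsf g_{k,n})_n\in\mathsf{TC}^0_{k+2}$, a contradiction.

**4 implies 1.** Let $\mathsf{TC}^0=\mathsf{TC}^0_k$ with $k\ge2$. For each $\ell$ there is an exponent $c_\ell$ such that every circuit of depth $\ell$ and size $s$ has an equivalent of depth $k$ and size $s^{c_\ell}$. Otherwise, a sequence of counterexamples of increasing size $s$, each padded to $s$ inputs, would define a family in $\mathsf{TC}^0_\ell\setminus\mathsf{TC}^0_k$. Enlarging $c_\ell$ extends this to circuits with several outputs.

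Put $c=c_{2k}$. Choose an integer $m$ with
$$\gamma:=(1+\alpha/2)^m\ge2c,$$
and let $\varepsilon_j=\varepsilon_*^{\gamma^j}$. Then $m$ steps of Lemma D.3 turn an $\varepsilon_j$-code and suitable readings into an $\varepsilon_{j+1}$-code. They form a circuit of constant depth. Flatten it to depth $k$ and size at most $\varepsilon_{j+1}^{-b}$, where $b\geq1$ is independent of $j$.

We claim that, if $b$ is large enough, an $\varepsilon_j$-code can be computed from readings in depth $k$ and size $\varepsilon_j^{-2bc}$. For $j=0$ this is the circuit at the start of Appendix D.3. If the claim holds for $j$, composition gives a circuit of depth $2k$ and size at most
$$\varepsilon_j^{-2bc}+\varepsilon_{j+1}^{-b}=\varepsilon_{j+1}^{-2bc/\gamma}+\varepsilon_{j+1}^{-b}\le2\varepsilon_{j+1}^{-b}\le\varepsilon_{j+1}^{-2b}.$$
Flattening gives depth $k$ and size $\varepsilon_{j+1}^{-2bc}$, as claimed.

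For small $\varepsilon$, the first $j$ with $\varepsilon_j\le\varepsilon/2$ satisfies $\varepsilon_j\ge(\varepsilon/2)^\gamma$. Lemma D.2 now gives depth $k+1$ at polynomial size. ∎

### E.2 Proof of Theorem 6.2

**From the equation to circuits.** Embed the circuit by Theorem 4.1. Take a network of uniform error $\varepsilon=\eta/2$, and apply Lemma E.1 at a point with $t=T$.

In case (P), polynomial size and depth $O(\log\log n)$ give $\log(1/\varepsilon)=(\log n)^{O(1)}$. Hence $\log\log(1/\varepsilon)=O(\log\log n)$. In case (R), formulas of depth $O(\log n)$ give $\log(1/\varepsilon)\le(\log n)^{2+o(1)}$.

In both cases the resulting circuit has quasi-polynomial size and one more layer than the network. This proves the forward implications and part 3.

**From circuits to the equation.** Take the circuits of Appendix D.3 for $\varepsilon=2^{-m}$, $m\in\mathbb N$. Add selector inputs that choose an output bit, so that each circuit has one output.

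In case (P), these circuits have size $2^{O(m)}$ and depth $O(\log m)$. Padded to $n=2^{Cm}$ inputs, they form a family of polynomial size and depth $O(\log\log n)$.

In case (R), they have size $2^{O(m)}$ and depth $O(m)$. A threshold gate of total weight $s$ has a fan-in-two formula of depth $O(\log s)$ [25]. Padded to $n=2^{Cm^2}$ inputs, the circuits therefore define a family in $\mathsf{NC}^1$.

In either case, apply the assumed depth reduction. Fix the dummy inputs, and fix the selectors in all relevant ways to recover the output bits. Lemma D.2 then gives operator networks of the asserted depth and of size quasi-polynomial in $1/\varepsilon$. ∎
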